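# Sharp Confidence Bounds for a Studentized Moving Average

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $\hat m(x)$ be the $k$-nearest neighbour average at $n$ distinct design points and let $\hat\sigma^2$ be its residual mean square. We ask when a band of half-width $c\hat\sigma n^{1/2}/k$ covers the smoothed regression function for all $x$, assuming neither smoothness nor moments. For exchangeable errors, with the curve centred at its overall level, we give a finite sample bound. If $k/n\to0$ and $k^2/n\to\infty$, we find the exact first order behaviour of the largest non-coverage probability for all but countably many $c$. The smallest valid $c$ then tends to 1 at every fixed level. For independent, identically distributed symmetric errors, the same threshold and orders of magnitude hold without centring.

*Key words:* non-parametric regression, confidence bands, nearest neighbour, self-normalization, scan statistic.

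## 1. Introduction

Let $Y_i=m(x_i)+\varepsilon_i$, $i=1,\ldots,n$, where $x_1<\cdots<x_n$ are fixed and $m$ is arbitrary. Write $I_{nk}(x)$ for the indices of the $k$ design points nearest to $x$, ties going to the smaller index, and put

$$\hat m(x)=\sum_{i\in I_{nk}(x)}Y_i/k,\qquad \bar m(x)=\sum_{i\in I_{nk}(x)}m(x_i)/k,\qquad h=k/n.$$

For independent errors with mean 0 and variance $\sigma^2$, Bjerve, Doksum & Yandell (1985) proved that $\hat m(x)\pm c\sigma n^{1/2}/k$ is a level $1-\alpha$ uniform band for $\bar m(x)$ when $c^2=8(2-h)/\alpha$. They proposed to estimate $\sigma^2$ by

$$\hat\sigma^2=n^{-1}\sum\{Y_i-\hat m(x_i)\}^2 .$$

We ask what becomes of the guarantee for the resulting band

$$\hat m(x)\pm c\hat\sigma n^{1/2}/k, \tag{1.1}$$

and how small $c$ may be. Consistency of $\hat\sigma$ would not settle this, since the guarantee concerns all error distributions at once.

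A mean zero assumption does not allow the overall level of the curve to be bounded (Bahadur & Savage, 1956). We therefore begin with the centred band

$$\hat m(x)-\bar Y\pm c\hat\sigma n^{1/2}/k\quad\text{for}\quad \bar m(x)-n^{-1}\sum m(x_i). \tag{1.2}$$

Say that a band *misses* if it fails to cover at some $x$. Let $p_n(c)$ be the supremum of the probability that (1.2) misses, over all $m$ and all exchangeable errors. Limits are taken under

$$k/n\to0,\qquad k^2/n\to\infty. \tag{1.3}$$

Our main result is that

$$p_n(c)\sim\max\{(j+1)\lfloor1/\varphi\rfloor h^j,\ 1/n\} \tag{1.4}$$

when $c^2=j+\varphi$, where $j\ge1$ is an integer, $0<\varphi<1$ and $1/\varphi$ is not an integer. For fixed $\alpha\le1/2$, the smallest valid $c^2$ lies between $1+(2/\alpha-5)h$ and $1+2h/\alpha$, up to $o(h)$. With the true $\sigma$ in place of $\hat\sigma$ one needs $c^2$ of order $1/\alpha$. Thus studentizing removes $\alpha$ from the leading term of the multiplier.

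Asymptotic bands for a fixed error distribution were given by Révész (1979) and Liero (1982). Mikosch & Račkauskas (2010) studied maximal increments of heavy-tailed random walks, where one large term dominates. Bounds for self-normalized sums under symmetry, and the effect of a few dominant terms on such sums, go back to Efron (1969) and Logan *et al.* (1973). Walther (2022) gave nearly normal tail bounds for empirically standardized window sums.

The closest tools are the inequalities for sampling without replacement of Hoeffding (1963), Serfling (1974) and Bardenet & Maillard (2015). Arias-Castro *et al.* (2018) applied inequalities of this kind to permutation scan statistics. The Bennett form, used block by block, leads to the power $h^{c-1}$ where (1.4) has $h^{\lfloor c^2\rfloor}$. These tools also leave aside the effect of an unknown $m$ on the residuals, which produces the term $1/n$. We know of no earlier determination of the worst case.

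Section 2 contains three lemmas and section 3 a finite sample bound. Formula (1.4) is proved in section 4, and the smallest multiplier is found in section 5. Section 6 returns to (1.1) under symmetry. Section 7 allows $k$ to depend on the data, and section 8 gives numerical values.

## 2. Preliminaries

Each $I_{nk}(x)$ is a block of $k$ consecutive indices, every such block occurs, and $i\in I_{nk}(x_i)$. Let $H_{il}=1/k$ for $l\in I_{nk}(x_i)$ and $H_{il}=0$ otherwise. The rows of $H$ sum to 1, and each column has fewer than $2k$ non-zero entries. Hence $H$ has operator norm at most $2^{1/2}$, and its columns have Euclidean norm at most $(2/k)^{1/2}$. Expanding $\|\varepsilon-H\varepsilon\|^2$ gives

$$n\hat\sigma^2\le\|\varepsilon\|^2+4k^{-1}\Big(\sum|\varepsilon_i|\Big)^2\qquad\text{when } m=0. \tag{2.1}$$

For upper bounds we condition on the unordered errors. If they are all equal, (1.2) covers. Otherwise put $s=\|\varepsilon-\bar\varepsilon\|$ and $e=(\varepsilon-\bar\varepsilon)/s$. Then $e_i=a_{\pi(i)}$, where $\pi$ is a uniform random permutation and $a$ is fixed with

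$$\sum a_l=0,\qquad \sum a_l^2=1 .$$

The residual vector divided by $s$ is $R=b+e-He$, with $b$ non-random. All error terms below are uniform in $a$, $b$ and the design.

Place the indices on a circle and call a set of consecutive places an *arc*. Let $T$ be the largest absolute sum of $e$ over an arc of $k$ places. If (1.2) misses, then

$$T>c\|R\|. \tag{2.2}$$

Write $(n)_r=n(n-1)\cdots(n-r+1)$. By choosing which entry comes first, we see that

$$P(r\text{ given entries lie in one arc of }k\text{ places})\le r(k-1)_{r-1}/(n-1)_{r-1}\le rh^{r-1}. \tag{2.3}$$

For fixed $r$, under (1.3), the same count shows that they lie in one block $I_{nk}(x)$ with probability $\{1+o(1)\}rh^{r-1}$.

We use two published facts. First, a randomly permuted vector is negatively associated: non-decreasing functions of disjoint sets of its coordinates have non-positive covariance (Joag-Dev & Proschan, 1983). Second, if $X_1,\ldots,X_l$ are negatively associated and $f$ is convex and non-decreasing, then $Ef\{\max_i(X_1+\cdots+X_i)\}$ is at most its value for independent variables with the same marginals (Shao, 2000, theorem 1).

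**Lemma 1**

*Let $\nu$ numbers with sum 0 and sum of squares at most $v$ be placed in random order on a circle, and let $2l\le\nu$. Starting at a fixed gap, let $M$ and $M'$ be the largest partial sums of $0,1,\ldots,l$ terms in the two directions. With $\theta=lv/\nu$,*

$$EM^2\le\theta,\qquad \operatorname{cov}(M,M')\le0,\qquad E(MM')^2\le\theta^2 .$$

*If all the numbers are at most $\eta>0$, then*

$$E(M-r\eta)_+^2\le\theta^{r+1}/\{(r+1)!\,\eta^{2r}\},\qquad r=1,2,\ldots \tag{2.4}$$

*Proof.* The joint bounds follow from $EM^2\le\theta$ and negative association. For the others we may take the terms to be independent copies of a variable $X$ with mean 0 and variance $\tau\le v/\nu$.

Let $M_i$ be the maximum after $i$ steps and $U_r(i)=E(M_i-r\eta)_+^2$. Since $M_{i+1}$ is distributed as $(M_i+X)_+$, with $X$ independent of $M_i$, we have $U_0(i)\le i\tau$. If $X\le\eta$, then

$$E(z+X)_+^2\le z_+^2+\tau(z+\eta)_+^2/\eta^2 .$$

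This is clear for $z\ge0$ and for $z\le-\eta$. In between, use $(z+X)_+\le X_+(z+\eta)/\eta$. Thus $U_r(i+1)\le U_r(i)+\tau\eta^{-2}U_{r-1}(i)$. Induction gives $U_r(i)\le\binom{i}{r+1}\tau^{r+1}\eta^{-2r}$, which implies (2.4). ∎

Fix $\lceil n/k\rceil$ gaps, called *cuts*, with at most $k$ places between successive cuts. The next lemma separates large and small terms in the manner of Fuk & Nagaev (1971).

**Lemma 2**

*Fix an integer $j\ge0$ and $\delta>0$, and let $h\to0$. Outside an event of probability $O(h^{j+1})$, the sum of $e$ over every arc of at most $k$ places is within $\delta$ of a sum of at most $j+1$ entries of that arc.*

*Proof.* Put $\eta=\delta/\{6(j+2)\}$ and call $a_l$ large if $|a_l|>\eta$. There are at most $\eta^{-2}$ large entries, and their absolute values sum to at most $1/\eta$. By (2.3), the probability that an arc of $k$ places contains $j+2$ of them is $O(h^{j+1})$.

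Replace the large entries by 0 and subtract the mean, obtaining a vector $d$ with $|d_l|\le2\eta$ and $\|d\|\le1$. Subtracting the mean changes each arc sum by at most $h/\eta$, which is eventually below $\delta/3$.

Apply (2.4) to $\pm d$, with $2\eta$ for $\eta$ and $r=j+1$, and sum over the cuts. Since $\delta/3=2\eta(j+2)$, all partial sums of at most $k$ terms from a cut lie in $[-\delta/3,\delta/3]$, except with probability $O(h^{j+1})$. Each arc sum of $d$ is a sum or difference of two such partial sums. ∎

We turn to the residuals. Let $u$ be a unit vector of which $b$ is a multiple, and put

$$Z=\langle u,e-He\rangle,\qquad Q=\sum_{i\ne l}H_{il}e_ie_l .$$

Projecting $R$ on the orthogonal complement of $u$ gives

$$\|R\|^2\ge\|e-He\|^2-Z^2\ge1-2/k-2Q-Z^2. \tag{2.5}$$

**Lemma 3**

*If $k\ge3$ and $n\ge15k$, then $EZ^2\le6/n$ and $EQ^2\le3/(nk)$. Hence, for $\delta>0$,*

$$P(\|R\|^2<1-2/k-\delta)\le\frac{12}{n\delta}+\frac{48}{nk\delta^2}. \tag{2.6}$$

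*Proof.* For any vector $w$ we have $E\langle w,e\rangle^2=\|w-\bar w\|^2/(n-1)$. Thus $EZ^2\le(1+2^{1/2})^2/(n-1)\le6/n$.

With $\kappa=\sum a_l^4\le1$, the constraints on $a$ give $Ee_1^4=\kappa/n$ and

$$Ee_1^3e_2=\frac{-\kappa}{(n)_2},\quad Ee_1^2e_2^2=\frac{1-\kappa}{(n)_2},\quad Ee_1^2e_2e_3=\frac{2\kappa-1}{(n)_3},\quad Ee_1e_2e_3e_4=\frac{3-6\kappa}{(n)_4}. \tag{2.7}$$

The off-diagonal part of $(H+H^{\mathsf T})/2$ is non-negative. Its sum of squares is at most $n/k$, its row sums are at most $3/2$, and its total is at most $n$. Grouping the terms of $Q^2$ by the number of distinct indices, and using $n\ge15k\ge45$,

$$EQ^2\le\frac{2n/k}{(n)_2}+\frac{6n}{(n)_3}+\frac{3n^2}{(n)_4}\le\frac{2.1}{nk}+\frac{10}{n^2}\le\frac3{nk}.$$

For (2.6), apply Markov's inequality to the events $Z^2>\delta/2$ and $Q^2>\delta^2/16$. ∎

If $\sum w_i=0$, the sums over distinct indices that arise in expanding $\langle w,e\rangle^4$ are $O(\|w\|^4)$, by the identities behind (2.7). Therefore

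$$E\langle w,e\rangle^4\le n^{-1}\sum w_i^4+O(\|w\|^4/n^2). \tag{2.8}$$

## 3. A finite sample bound for the centred band

The following Chebychev type inequality has essentially $t^2-1$ where one expects $t^2$, and gains a factor $h$.

**Lemma 4**

*If $k\ge3$, $n\ge15k$ and $t>(1+h^2)^{1/2}$, then*

$$P(T>t)\le\frac{2h}{t^2-1-h^2}+\frac{200h}{t^4}.$$

*Proof.* We may assume that $a_1=\max|a_l|$. Put $d_l=a_l+a_1/(n-1)$ for $l\ge2$ and $\rho=a_1\{n/(n-1)\}^{1/2}$. Then $\sum d_l=0$ and $v=\sum d_l^2=1-\rho^2$.

First consider arcs that contain $a_1$ and have sum above $t$. There are none if $v=0$, so let $v>0$. Put $g=(k-1)/(n-1)\le h$. Each arc containing $a_1$ has sum at most $\rho(1-g)+M+M'$, where $M$ and $M'$ are formed from the $k-1$ values of $d$ on either side of $a_1$. Lemma 1 applies with $\theta=gv$. The number $y=t-\rho(1-g)$ is positive and satisfies

$$y^2-v\{t^2-(1-g)^2\}=(t\rho-1+g)^2\ge0 .$$

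Hence $y^2/\theta-2\ge(t^2-1-g^2)/g>0$.

Let $\mu=EM\le\theta^{1/2}$. Then $\operatorname{var}(M+M')\le2(\theta-\mu^2)$ and

$$(y-2\mu)^2-(y^2/\theta-4)(\theta-\mu^2)=(y\mu-2\theta)^2/\theta\ge0 .$$

If $y^2>4\theta$, then $y>2\mu$, and Cantelli's inequality yields

$$P(M+M'>y)\le\frac2{y^2/\theta-2}\le\frac{2h}{t^2-1-h^2}. \tag{3.1}$$

If $y^2\le4\theta$, the middle term is at least 1, so (3.1) still holds.

Next take any $n$-vector with sum 0, norm at most 1 and entries at most $2^{-1/2}$, in random order. Put $\eta=2^{-1/2}t$. For $z,z'\ge0$,

$$(z+z'-\eta)_+^2\le2(z-\eta)_+^2+2(z'-\eta)_+^2+2(zz'/\eta)^2 .$$

Indeed $z+z'-\eta\le zz'/\eta$ if both are at most $\eta$, while $z'\le zz'/\eta$ if $z>\eta$. By lemma 1 with $\theta=h$, we have $E(M+M'-\eta)_+^2\le4h^2/\eta^2$ at each cut. Every arc of $k$ places contains or adjoins a cut. The probability that some such arc has sum above $t$ is therefore at most

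$$\lceil1/h\rceil\,4h^2/\{\eta^2(t-\eta)^2\}\le100h/t^4. \tag{3.2}$$

Since $a_l^2\le1/2$ for $l\ge2$, (3.2) applies to $-a$. This handles arcs with sum below $-t$.

Finally, $d_l^2\le\rho^2n/(n-1)$ by the choice of $a_1$, and $d_l^2\le v(n-2)/(n-1)$ because $\sum d_l=0$. Hence

$$1=\rho^2+v\ge d_l^2\{(n-1)/n+(n-1)/(n-2)\}\ge2d_l^2 .$$

So (3.2) applies to $(0,d_2,\ldots,d_n)$. As $d_l\ge a_l$, this handles arcs that avoid $a_1$ and have sum above $t$. ∎

Combining (2.2), (2.6) and lemma 4 proves the following.

**Theorem 1**

*Let $k\ge3$, $n\ge15k$ and $0<\delta<1-2/k$. If $t=c(1-2/k-\delta)^{1/2}$ exceeds $(1+h^2)^{1/2}$, then*

$$p_n(c)\le\frac{2h}{t^2-1-h^2}+\frac{200h}{t^4}+\frac{12}{n\delta}+\frac{48}{nk\delta^2}. \tag{3.3}$$

## 4. The largest probability of non-coverage

When $k<n$, no non-randomized band of finite width for the target in (1.2), however constructed, can miss with probability below $1/n$ for all $m$ and all exchangeable errors. To see this, fix a data vector $y$, a point $x$ and an index $i\in I_{nk}(x)$. Let $m$ agree with $y$ at the design points, except that $m(x_i)=y_i-L$. Let one error, chosen at random, equal $L$ and the others 0. Then $Y=y$ with probability $1/n$, while the target at $x$ tends to $-\infty$ as $L\to\infty$. In particular

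$$p_n(c)\ge1/n. \tag{4.1}$$

**Theorem 2**

*Assume (1.3) and fix $c$. If $c<1$, then $p_n(c)=1$ for large $n$. If $c^2=j+\varphi$, where $j\ge1$ is an integer, $0<\varphi<1$ and $1/\varphi$ is not an integer, then*

$$p_n(c)\sim\max\{(j+1)\lfloor1/\varphi\rfloor h^j,\ 1/n\}.$$

*Proof.* For $c<1$, take $m=0$ and one randomly placed error equal to 1, the others being 0. Some block has centred sum $1-h$, while $n\hat\sigma^2\le1+4/k$ by (2.1). The band therefore misses for large $n$. Now let $c^2=j+\varphi$ and $N=\lfloor1/\varphi\rfloor$.

*Lower bound.* Take $m=0$. Let the errors be a random arrangement of $j$ ones, $N$ further entries equal to $1/N$, and zeros. By (2.1), $n\hat\sigma^2\le j+1/N+o(1)$. A block containing the $j$ ones and one further entry has centred sum at least $j+1/N-(j+1)h$. Since $j+1/N>c^2$, the band then misses for large $n$.

Each of these $N$ events has probability $\{1+o(1)\}(j+1)h^j$. Two of them together put $j+2$ entries within $2k$ places, which has probability $O(h^{j+1})$. Bonferroni's inequality and (4.1) give the lower bound.

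*Upper bound.* Choose $t\in(j^{1/2},c)$ with $\lfloor1/(t^2-j)\rfloor=N$. Let $A_1,\ldots,A_r$ be the sets of $j+1$ indices over which $a$ has absolute sum above $t$, and let $s_1,\ldots,s_r$ be the signs of these sums. Distinct sets share at most $j$ indices. If $r\ge1$, the inner product argument familiar from Johnson's bound for codes gives

$$r^2t^2<\Big\langle a,\sum s_i1_{A_i}\Big\rangle^2\le\Big\|\sum s_i1_{A_i}\Big\|^2\le r(j+1)+r(r-1)j .$$

Thus $t^2<j+1/r$, and so $r\le N$.

Choose $0<\delta<1/4$ with $c^2(1-2\delta)\ge(t+\delta)^2$. A sum of at most $j$ entries of $a$ has absolute value at most $j^{1/2}$. Lemma 2 and (2.3) therefore give

$$P(T>t+\delta)\le(j+1)rh^j+O(h^{j+1}). \tag{4.2}$$

By lemma 3, $P(2/k+2Q>\delta)=o(1/n)$. By (2.2) and (2.5), the probability of a miss is then at most

$$(j+1)rh^j+O(h^{j+1})+o(1/n)+P(C), \tag{4.3}$$

where

$$C=\{Z^2>\delta,\ T^2>c^2(1-\delta-Z^2)\}.$$

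Lemma 3 gives $P(C)=O(1/n)$. Since $nh^2\to\infty$, this completes the proof for $j\le2$.

Let $j\ge3$. As $c^2>3$, we may also require

$$1-7\delta>\tfrac34(1+c^{-2}). \tag{4.4}$$

Put $a_*=\max|a_l|$. Fix $\gamma>0$ and let $J=\{i:|u_i|>\gamma\}$. Then

$$Z=\sum_{i\in J}u_ie_i+\langle w,e\rangle ,$$

where $w$ is $u1_{J^c}-H^{\mathsf T}u$ with its mean subtracted. Here $\|w\|^2\le6$ and $\max|w_i|\le\gamma+o(1)$. By (2.8),

$$P(|\langle w,e\rangle|>\delta)\le\{6\gamma^2\delta^{-4}+o(1)\}/n. \tag{4.5}$$

Call $(i,l)$ a *match* if $i\in J$, $|a_l|>\gamma\delta$ and $\pi(i)=l$. The number of possible matches is bounded, so two occur together with probability $O(n^{-2})$. Since $T$ is invariant under rotation, it is independent of the place occupied by any one entry. Lemma 2 with $j=0$ thus shows that a match occurs together with $T>a_*+\delta$ with probability $O(h/n)$.

Discard these two events and the event in (4.5). The unmatched $i\in J$ contribute at most $\gamma\delta\sum_J|u_i|\le\delta$ to $|Z|$. Without a match we have $Z^2\le4\delta^2<\delta$, so $C$ does not occur. On $C$ there is therefore a single match $(i,l)$, and

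$$(a_*+\delta)^2>c^2\{1-\delta-(|u_ia_l|+2\delta)^2\}.$$

It follows that $u_i^2a_l^2+a_*^2/c^2>1-7\delta$. By (4.4), this forces both $a_*^2>3/4$ and $u_i^2a_l^2>1/2$. At most one pair has the latter property, because $\sum_{i,l}u_i^2a_l^2=1$. As $\gamma$ is arbitrary,

$$P(C)\le n^{-1}1\{a_*^2>3/4\}+o(1/n).$$

If $a_*^2>3/4$, any $j+1$ entries have absolute sum at most

$$a_*+\{j(1-a_*^2)\}^{1/2}\le(3^{1/2}+j^{1/2})/2\le j^{1/2},$$

so $r=0$. The two leading terms in (4.3) therefore never occur together, and the theorem follows. ∎

Since $p_n(c)$ is non-increasing, it has exact order $\max(h^j,1/n)$ whenever $1\le j<c^2<j+1$. Theorem 2 and (4.1) also give the following.

**Corollary**

*Let $k\sim n^{1/2+\Delta}$ with $0<\Delta<1/6$. If $c>3^{1/2}$, then $np_n(c)\to1$, the least limit possible for a non-randomized band of finite width. If $c<3^{1/2}$, then $np_n(c)\to\infty$.*

## 5. The smallest valid multiplier

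Let $c_n(\alpha)=\inf\{c:p_n(c)\le\alpha\}$. By theorem 2, under (1.3), $c_n(\alpha)\to1$ for every fixed $\alpha\in(0,1)$. The level appears in the next term.

**Theorem 3**

*Assume (1.3). Let $\alpha\le1/2$, possibly depending on $n$, satisfy $h/\alpha\to0$. Then*

$$1+(2/\alpha-5)h-o(h/\alpha)\le c_n^2(\alpha)\le1+2h/\alpha+o(h/\alpha).$$

*Proof.* With $\delta=1/k$, the last three terms of (3.3) total at most $260h$. Hence

$$c_n^2(\alpha)\le\{1+h^2+2h/(\alpha-260h)\}/(1-3/k).$$

Since $1/k=o(h)$, this is the upper bound.

For the lower bound put $L=-\log(1-\alpha)$, fix $0<\gamma<1$, and let $\lambda=(1+\gamma)L/2<1$ and $N=\lceil\lambda/h\rceil$. Take $m=0$. Let the errors be a random arrangement of a single 1, $N$ small entries $(1-\lambda)/N$, and zeros. Some block contains the 1 and a small entry with probability at least

$$(1-2h)[1-\exp\{-2\lambda(1-1/k)\}],$$

and this exceeds $\alpha$ for large $n$. By (2.1), the squared centred sum over such a block, divided by $n\hat\sigma^2$, is at least

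$$\frac{\{1+(1-\lambda)/N-(2-\lambda)h\}^2}{1+(1-\lambda)^2/N+16/k}=1+(1/\lambda-4+\lambda)h+o(h/\alpha).$$

This is a lower bound for $c_n^2(\alpha)$. Let $\gamma\to0$ and use

$$1/\alpha=\tfrac12+\tfrac12\coth(L/2)\le\tfrac12+1/L+L/12 ,$$

which gives $2/L-4+L/2\ge2/\alpha-5$. ∎

In particular, the constant 2 in the first term of (3.3) cannot be reduced.

For comparison, use the true $\sigma$ and a fixed $c$ in (1.1) or (1.2). Take independent errors equal to $\pm1$ with probability $\lambda/(2n)$ each and to 0 otherwise, where $\lambda<c^{-2}$. The half-width is $c\lambda^{1/2}/k<1/k$. With probability tending to $1-e^{-\lambda}$, some block contains exactly one non-zero error and the band misses. Level $1-\alpha$ therefore requires

$$c^2\ge-1/\log(1-\alpha). \tag{5.1}$$

The studentized band escapes (5.1) because an error large enough to cause a miss also enlarges $\hat\sigma$.

## 6. Bands without centring

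Let $q_n(c)$ be the supremum of the probability that (1.1) misses $\bar m$, over all $m$ and all independent, identically distributed errors symmetric about 0.

**Theorem 4**

*(a) Let $k\ge3$, $n\ge15k$, $0<\delta<1-2/k$ and $0<z\le n^{1/2}$. If $t=c(1-2/k-\delta)^{1/2}-hz$ exceeds $(1+h^2)^{1/2}$, then $q_n(c)$ is at most the right side of (3.3) plus $2e^{-z^2/4}$.*

*(b) Under (1.3), for fixed $\alpha\in(0,1)$, $\inf\{c:q_n(c)\le\alpha\}=1+O(h)$.*

*(c) Under (1.3), if $c$ is fixed and $j<c^2<j+1$ for an integer $j\ge1$, then $q_n(c)$ has exact order $\max(h^j,1/n)$.*

*Proof.* Condition on the absolute errors and apply Hoeffding's inequality to the signs. Except with probability $2e^{-z^2/4}$, we have $|\sum\varepsilon_i|\le2^{-1/2}z\|\varepsilon\|$. Then $s^2\ge\|\varepsilon\|^2/2$ and $k|\bar\varepsilon|\le hzs$, so a miss implies

$$T+hz>c\|R\|. \tag{6.1}$$

Lemmas 3 and 4 now give (a).

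Taking $\delta=1/k$ and a large fixed $z$ gives the upper bound in (b). For the lower bound, let $m=0$ and let $\log|\varepsilon_i|$ be uniform on $[0,L]$. As $L\to\infty$ with $n$ fixed, $\max|\varepsilon_i|/\sum|\varepsilon_i|\to1$ in probability. By (2.1), $q_n(c)=1$ whenever $c^2(1+4/k)<1$.

For the upper bound in (c), take $z=h^{-1/2}$ in (6.1), so that $hz\to0$ and $e^{-z^2/4}=o(h^j)$. Choose $\delta>0$ with $c(1-2\delta)^{1/2}>j^{1/2}+2\delta$. For large $n$, outside an event of probability $O(1/n)$ given by (2.6), the inequality (6.1) implies $T>j^{1/2}+\delta$. This has probability $O(h^j)$ by lemma 2 with $j-1$ for $j$.

For the lower bound, let the errors equal $\pm1$ with probability $1/(2n)$ each and 0 otherwise. With probability bounded away from 0, exactly $j+1$ errors are non-zero and all of these equal 1. Given this, they share a block with probability $\{1+o(1)\}(j+1)h^j$, and for $m=0$ the band then misses by (2.1). If instead $m(x_1)=-1$ and $m$ vanishes at the other design points, then $Y=0$ with probability of order $1/n$. The band then reduces to the zero function and misses. ∎

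The assumptions on the errors cannot simply be dropped. Independent, identically distributed errors with mean 0 can all equal $-1$ with probability near 1. For $m=0$, (1.1) then misses whatever $c$ is. Independence and symmetry without a common distribution do not suffice either. Take $m$ as at the end of the proof, $\varepsilon_1=\pm1$ and all other errors 0. Both bands then miss with probability at least $1/2$.

## 7. Choice of neighbourhood size

The size $k$ may be selected from the data. Let $k_0\to\infty$, $K/n\to0$ and $k_0\le K$, and fix $c>1$. For exchangeable errors and any $m$, the bands (1.2) with $k_0\le k\le K$ all cover their respective targets with probability $1-O(K/n)$.

To prove this, choose $\delta>0$ with $c^2(1-2\delta)>(1+\delta)^2$. By lemma 2 with $j=0$, all arcs of at most $K$ places have absolute sum at most $1+\delta$, except with probability $O(K/n)$. Summing (2.6) over $k$ shows that $\|R\|^2\ge1-2\delta$ for all these $k$, with an exceptional probability of the same order. Then (2.2) fails for every $k$.

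## 8. An illustration

Table 1 gives multipliers at level 0.95 obtained from theorem 4(a) with $z=6$. They are valid for (1.1) under independent, identically distributed symmetric errors. By theorem 1 they are also valid for (1.2) under exchangeable errors. The last column is the known variance multiplier of Bjerve *et al.* (1985).

Table 1. *Multipliers at level 0.95*

| $n$ | $k$ | $\delta$ | $t^2$ | $c$ with $\hat\sigma$ | $c$ with $\sigma$ |
|---|---|---|---|---|---|
| $10^4$ | 100 | 0.2 | 7.2 | 3.11 | 17.8 |
| $10^6$ | 2000 | 0.02 | 3 | 1.77 | 17.9 |

Both new values are below 4.41, the asymptotic lower bound (5.1) for a band using the true $\sigma$. They remain well above the limit 1. We have not optimized the last three constants in (3.3), and the finite sample bound is useful only when $n/k$ is large.

The sharp constants in theorems 2 and 3 refer to exchangeable errors. For independent symmetric errors we have found the threshold and the orders of magnitude, but not the constants.
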